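# Initialization Radius and Communication Limits of Gossip-based Non-linear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gossip-based Gauss-Newton algorithm of Li and Scaglione treats non-linear least squares problems whose global Jacobian is $\omega$-Lipschitz and has singular values in $[\sigma_{\min},\sigma_{\max}]$ on a compact convex set. For zero residual, its guarantee needs an initial error below $2\sigma_{\min}/\omega$. We determine how far any distributed algorithm can enlarge this radius. When $\sigma_{\max}\ge7\sigma_{\min}$, the limit is exactly $(\pi/2+\sqrt2)\,\sigma_{\min}/\omega$. From any smaller distance, a gossip algorithm estimates $N$ unknowns to a fixed accuracy with $O(N\log N)$ bits. From any larger distance, every randomized protocol needs $2^{\Omega(N)}$ bits in the worst case, even for two agents with unlimited local computation. Under the same assumptions we characterize the radius for non-zero residuals. It exceeds $(\pi/2)\sigma_{\min}/\omega$ while the residual bound is below $\sigma_{\min}^2/\omega$, and it is zero above that level.

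## I. Introduction

Non-linear least squares (NLLS) problems are usually solved by local iterations, whose success depends on the starting point. In networked applications such as power system state estimation (PSSE), the measurement functions are also spread over many agents. Li and Scaglione [1] proposed the Gossip-based Gauss-Newton (GGN) algorithm for this setting. They require only the *global* Jacobian to have full rank, so no agent needs to observe the state by itself. Let $\epsilon_{\min}$ bound the residual at the solution and put $\tau=\omega\epsilon_{\min}/\sigma_{\min}^2$. Even with exact averaging, the initialization radius in [1, Theorem 1] is at most

$$2(1-\sqrt2\,\tau)\,\sigma_{\min}/\omega .\tag{1}$$

Our work is related to two lines of research. The first studies basins of attraction. The constant 2 in (1) is that of Newton–Mysovskikh theorems [2], and a similar error recursion is used for diffusion Gauss-Newton in [3]. Chavent [4] excludes spurious stationary points by bounding how far the tangent to the image of a segment can turn. His basic condition allows a quarter turn, which corresponds to the distance $(\pi/2)\sigma_{\min}/\omega$, and its extensions trade larger turns for smaller residuals. Our Lemma 2 is an argument of this type.

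The second line studies lower bounds. Hiding a direction from a local oracle is a classical device [5], and oracle lower bounds for Gauss-Newton-type methods were recently proved in [6]. Such bounds do not constrain an agent that can inspect its whole function. Communication lower bounds do. They are known for convex problems [7], [8], and exponential ones are known for fixed points and local search [9], [10]. To our knowledge, none of these results locates the initial error at which a full-rank NLLS problem becomes expensive for a network.

In this paper we find that error. For any number $I\ge2$ of agents, $\sigma_{\max}\ge7\sigma_{\min}$ and $\tau\ne1$, communication changes from nearly linear to exponential in the dimension at the distance $R(\tau)\,\sigma_{\min}/\omega$. Here $R(\tau)$ is the value of a planar extremal problem, and $R(0)=\pi/2+\sqrt2\approx2.985$. For zero residual, (1) can therefore be enlarged by about 49% and no further. Unlike (1), the optimal radius does not shrink continuously to zero as the residual grows. It jumps from $\pi/2$ to $0$ at $\tau=1$.

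The main difficulty is to lose no constant factor in the lower bound. Each agent's function must contain exponentially many false solutions that look, to that agent, like the true one. Yet the true solution already uses nearly all of the allowed curvature and rank margin. We arrange for the false solutions of two agents to almost cancel in the *sum* of their functions. They survive in the *difference*, where they can only increase the singular values and the residual. Finding the true solution then contains the $\ell_\infty$ gap problem of Bar-Yossef, Jayram, Kumar and Sivakumar [11].

**Synopsis:** Section II defines the problem and Section III gives the gossip algorithm. Its convergence is analyzed in Section IV, and the matching lower bound follows in Section V. Section VI discusses PSSE. Proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector or the 2-norm of a matrix, and $P_{\mathbb X}$ is the projection onto $\mathbb X$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in bits.

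## II. Problem Statement

Let $\mathbb X\subset\mathbb R^N$ be compact and convex, and let $\mathbf g$ be a continuously differentiable map into $\mathbb R^M$ with Jacobian $\mathbf G$. The task is to minimize $\|\mathbf g(\mathbf x)\|^2$ over $\mathbb X$. We use the hypotheses of [1], reading the constants as known bounds.

**Assumption 1.**

1. On $\mathbb X$, the matrix $\mathbf G$ has full column rank and singular values in $[\sigma_{\min},\sigma_{\max}]$, with $\sigma_{\min}>0$.
2. $\|\mathbf G(\mathbf x)-\mathbf G(\mathbf x')\|\le\omega\|\mathbf x-\mathbf x'\|$ on $\mathbb X$, with $\omega>0$.
3. The target $\mathbf x^\star\in\mathbb X$ satisfies $\mathbf G^T(\mathbf x^\star)\mathbf g(\mathbf x^\star)=\mathbf 0$ and $\|\mathbf g(\mathbf x^\star)\|\le\epsilon_{\min}$.

### A. Normalization and the Gauss-Newton Radius

Replacing $\mathbf g(\mathbf x)$ by $(\omega/\sigma_{\min}^2)\,\mathbf g(\sigma_{\min}\mathbf x/\omega)$ makes $\sigma_{\min}=\omega=1$. We use these units from now on. Two parameters remain:

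$$\chi=\sigma_{\max}/\sigma_{\min},\qquad \tau=\omega\epsilon_{\min}/\sigma_{\min}^2 .$$

For the unit-step Gauss-Newton iteration, the constant 2 in (1) is exact. The odd scalar function with $g'(x)=\max\{1,3-|x|\}$ has $g(2)=4$, so the iteration cycles between $2$ and $-2$. A larger radius needs a different update.

### B. Distributed Formulation

The map $\mathbf g$ is the stack of $\mathbf g_1,\dots,\mathbf g_I$, where $\mathbf g_i$ has $M_i$ components and Jacobian $\mathbf G_i$. All agents know $\mathbb X$, the constants in Assumption 1 and a starting point $\mathbf x^0\in\mathbb X$. Agent $i$ also knows $\mathbf g_i$ completely.

In a *protocol*, the agents have unlimited computation and both shared and private randomness. Every bit is heard by all agents, and the earlier bits and the shared randomness determine who speaks next. Gossip with finite-precision messages is a special case. The *cost* is the worst-case number of bits sent. The protocol has *accuracy* $\varepsilon$ if agent 1 outputs a point within $\varepsilon$ of $\mathbf x^\star$ with probability at least $2/3$.

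Consider the problems that satisfy Assumption 1, have $\mathbf x^\star$ as their unique global minimizer, and have $\|\mathbf x^0-\mathbf x^\star\|\le r_0$. The *communication radius* is the supremum of the $r_0\ge0$ for which every fixed accuracy $\varepsilon>0$ is achievable on these problems at a cost polynomial in $N$.

## III. Gossip-based Gradient Algorithm

A known method attains the radius: projected gradient descent with a growing number of exchanges, as studied for convex problems in [12], [13].

### A. Local Update Model

All agents start from $\mathbf x_i^0=\mathbf x^0$. At update $k$, agent $i$ forms

$$\mathbf y_i^k(0)=\mathbf x_i^k-\alpha I\,\mathbf G_i^T(\mathbf x_i^k)\mathbf g_i(\mathbf x_i^k).$$

After $\ell_k$ exchanges it sets $\mathbf x_i^{k+1}=P_{\mathbb X}[\mathbf y_i^k(\ell_k)]$.

### B. Network Gossiping Model

Each exchange computes $\mathbf y_i^k(\ell)=\sum_j[\mathbf W_k(\ell)]_{ij}\,\mathbf y_j^k(\ell-1)$.

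**Assumption 2.** The matrices $\mathbf W_k(\ell)$ are doubly stochastic. There are $C>0$ and $\lambda\in(0,1)$ such that, for all $k$ and $\ell$, every entry of $\mathbf W_k(\ell)\cdots\mathbf W_k(1)$ is within $C\lambda^\ell$ of $1/I$.

By [14, Proposition 1], this holds for the time-varying networks of [1, Assumptions 2 and 3].

## IV. Convergence Analysis

### A. A Planar Extremal Problem

A *path of duration $r>0$* is a 1-Lipschitz map $\mathbf v=(v_1,v_2):[0,r]\to\mathbb R^2$ with $\|\mathbf v\|\ge1$ and with $\mathbf v(0)$ on the positive first axis. Define

$$J(\mathbf v)=\int_0^r v_1(s)\,ds-\tau\frac{|v_2(r)|}{\|\mathbf v(r)\|},$$

$$R(\tau)=\inf\{r:\ \text{some path of duration } r \text{ has } J\le0\}.$$

A path models the derivative of $\mathbf g$ along the segment from the current iterate to $\mathbf x^\star$. We write $R$ for $R(\tau)$.

**Lemma 1.** *The function $R$ is non-increasing, with $R(0)=\pi/2+\sqrt2<3$ and $R(\tau)=0$ for $\tau\ge1$. For $0\le\tau<1$,*

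$$\frac\pi2+\sqrt{2(1-\tau)}\ \le\ R(\tau)\ \le\ \frac\pi2+\sqrt{3(1-\tau)} .$$

*Proof:* See Appendix A.

**Lemma 2.** *Let Assumption 1 hold with $\tau<1$. If $\mathbf x\in\mathbb X$ and $r=\|\mathbf x-\mathbf x^\star\|<R$, then*

$$\langle\mathbf G^T(\mathbf x)\mathbf g(\mathbf x),\,\mathbf x-\mathbf x^\star\rangle\ge\tfrac15(1-\tau)(R-r)\,r^2,\qquad \|\mathbf G^T(\mathbf x)\mathbf g(\mathbf x)\|\le(\chi^2+1)\,r .$$

*Proof:* See Appendix B.

### B. Perturbed Recursion Analysis

For $0<r_0<R$, set

$$\mu=\frac{(1-\tau)(R-r_0)}5,\quad \alpha=\frac{\mu}{(\chi^2+1)^2},\quad q=1-\frac{\alpha\mu}4,\quad \kappa_k=\frac{\alpha\mu\,r_0\,q^k}{4(I+1)} .$$

Let $\ell_k$ be the least positive integer with $I(I+4)C\lambda^{\ell_k}\le\kappa_{k+1}/2$.

**Theorem 1** (Convergence inside the radius). *Let Assumptions 1 and 2 hold with $\tau<1$, and let $\|\mathbf x^0-\mathbf x^\star\|\le r_0<R$. Then*

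$$\|\mathbf x_i^k-\mathbf x^\star\|\le2r_0q^k\qquad\text{for all } i,k .$$

*This remains true if, before each exchange of update $k$, every vector is rounded with error at most $\kappa_{k+1}/(2\ell_k)$. Accuracy $\varepsilon\le1/2$ then costs $O\big(N\log^2(1/\varepsilon)\log(N/\varepsilon)\big)$ bits, where the constant depends only on $r_0,\tau,\chi,I,C,\lambda$.*

*Proof:* See Appendix C.

## V. Communication Lower Bound

### A. A Hidden Direction

We first turn a nearly extremal path into a curve that is straight near the starting point.

**Lemma 3.** *Let $\tau\ge0$, $\tau\ne1$ and $0<\delta\le1/2$. There are numbers $\xi\in(0,1/2)$, $\rho>0$, $b$ and $0<a<t^\star$ with $R\le t^\star\le R+\delta$, and a $C^1$ curve $\boldsymbol\gamma:\mathbb R\to\mathbb R^2$, such that:*

1. *$1+\xi\le\|\boldsymbol\gamma'\|\le5$, and $\boldsymbol\gamma'$ is $(1-\xi)$-Lipschitz;*
2. *$\boldsymbol\gamma(t)=(\rho t,b)$ for $t\le a$;*
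3. *$t^\star$ is the unique minimizer of $\|\boldsymbol\gamma\|$, and $\|\boldsymbol\gamma(t^\star)\|=\tau$.*

*Proof:* See Appendix D.

Let $\mathbb X$ be the ball of radius 4 about $\mathbf x^0=\mathbf 0$. Write $(\Delta_1(t),\Delta_2(t))=\boldsymbol\gamma(t)-(\rho t,b)$, which vanishes for $t\le a$. For a unit vector $\mathbf u$, define two maps into $\mathbb R^{N+1}$:

$$\mathbf f_0(\mathbf x)=(\rho\mathbf x,\ b),\qquad \mathbf d_{\mathbf u}(\mathbf x)=\big(\Delta_1(\mathbf u^T\mathbf x)\,\mathbf u,\ \Delta_2(\mathbf u^T\mathbf x)\big).$$

If $\mathbf x=t\mathbf u+\mathbf x_\perp$ with $\mathbf x_\perp\perp\mathbf u$, then

$$(\mathbf f_0+\mathbf d_{\mathbf u})(\mathbf x)=\big(\rho\mathbf x_\perp+\gamma_1(t)\mathbf u,\ \gamma_2(t)\big).\tag{2}$$

The norm of this map is smallest at $t^\star\mathbf u$. An agent that held it would see $\mathbf u$ at once, so it has to be split.

### B. Splitting Between Two Agents

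Let $\zeta=\xi a^2/128$ and $n=\lfloor e^{N\zeta^2/4}\rfloor$. Fix a set $\mathcal U$ of $n$ unit vectors with $|\mathbf u^T\mathbf u'|\le\zeta$ for distinct members. Such a set exists by a union bound. Indeed, by Hoeffding's inequality, two random vectors in $\{\pm N^{-1/2}\}^N$ violate the condition with probability at most $2e^{-N\zeta^2/2}$.

For labels $\mathbf s\in[-1,1]^{\mathcal U}$, put $\mathbf F_{\mathbf s}=\sum_{\mathbf u}s_{\mathbf u}\mathbf d_{\mathbf u}$. Agents 1 and 2 hold labels $\mathbf s_1,\mathbf s_2$ and the functions

$$\mathbf g_i=(\mathbf f_0+\mathbf F_{\mathbf s_i})/\sqrt2,\qquad i=1,2.\tag{3}$$

Any other agent holds the zero function.

**Lemma 4.** *There is an integer $m\ge2$, independent of $N$, with the following property. Suppose that $s_{1,\mathbf u^\star}=s_{2,\mathbf u^\star}=1$ for some $\mathbf u^\star\in\mathcal U$, and that $|s_{1,\mathbf u}+s_{2,\mathbf u}|\le2/m$ for all other $\mathbf u$. Then $\mathbf x^\star=t^\star\mathbf u^\star$ is the unique global minimizer of the problem (3). Assumption 1 holds with $\sigma_{\min}=\omega=1$, $\sigma_{\max}=7$ and $\epsilon_{\min}=\tau$.*

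*Proof:* See Appendix E.

### C. The Cost of Finding the Direction

The next lemma is a search version of the $\ell_\infty$ bound in [11]. The proof is theirs, adapted to the promise that we need.

**Lemma 5.** *Let $m\ge2$ and $n\ge24m$. Two agents hold $\mathbf p,\mathbf p'\in\{0,\dots,m\}^n$. They are promised that $(p_j,p_j')=(m,0)$ for one index $j$, and that the entries differ by at most 1 at every other index. Any protocol that announces this index with probability at least $2/3$ costs at least $n/(64m^2)$ bits.*

*Proof:* See Appendix F.

**Theorem 2** (Exponential cost outside the radius). *Let $I\ge2$, $\chi\ge7$, $\tau\ge0$, $\tau\ne1$ and $0<\delta\le1/2$. There are positive numbers $t^\star\in[R,R+\delta]$, $c$ and $N_0$, depending only on $\tau$ and $\delta$, such that the following holds for $N\ge N_0$.*

*Let $\mathbb X$ be the ball of radius 4 about $\mathbf x^0$. Consider the problems with $M_i=N+1$ that satisfy Assumption 1, have $\mathbf x^\star$ as their unique global minimizer, and have $\|\mathbf x^0-\mathbf x^\star\|=t^\star$. Every protocol with accuracy $t^\star/2$ on these problems costs at least $2^{cN}$ bits.*

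*Proof:* See Appendix G.

Theorems 1 and 2 together give the main result.

**Corollary 1.** *For $I\ge2$, $\sigma_{\max}\ge7\sigma_{\min}$ and $\tau\ne1$, the communication radius in the original units is exactly $R(\tau)\,\sigma_{\min}/\omega$.*

Beyond this radius, even halving the initial error is exponentially expensive. A GGN message contains $N(N+1)$ numbers. Any variant with messages of that size and polynomial precision therefore needs exponentially many exchanges, whatever its step-sizes, weights or update rule. The remaining constant of [1], a bound on $\|\mathbf g\|$ over $\mathbb X$, does not account for this cost, since it is at most $\tau+56$ in Theorem 2.

## VI. Application: Power System State Estimation

In PSSE, $\mathbf g_i$ is the difference between the measurements at site $i$ and the corresponding power flow functions. Whenever a grid model and its network satisfy Assumptions 1 and 2 with $\tau<1$, Theorem 1 guarantees convergence from every $\mathbf x^0\in\mathbb X$ with

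$$\|\mathbf x^0-\mathbf x^\star\|<\Big(\frac\pi2+\sqrt{2(1-\tau)}\Big)\frac{\sigma_{\min}}{\omega}.$$

This includes the residual levels $1/\sqrt2\le\tau<1$, for which (1) gives no guarantee.

Theorem 2 does not say that PSSE is hard. Power flow functions have short descriptions, which the sites could simply exchange. The theorem says that, for $\chi\ge7$, a larger radius at polynomial cost must rest on structure beyond Assumption 1.

## VII. Conclusions

Under the hypotheses of the GGN algorithm, with $\chi\ge7$ and $\tau\ne1$, we determined the largest initialization radius compatible with polynomial communication. Gossip attains it, and unlimited local computation does not enlarge it. For $\chi<7$ we have only the achievability half. We have not settled the case $\tau=1$, the cost exactly at the radius, or whether GGN with a small step-size also attains $R(\tau)$.

## Appendix A: Proof of Lemma 1

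Since $J$ is non-increasing in $\tau$, so is $R$. The path $(\cos s,\sin s)$ has $J=(1-\tau)\sin r$ for $r\le\pi$. Hence $R=0$ for $\tau\ge1$.

Let $\tau<1$. The polar angle $\theta$ of a path starts at 0 and satisfies $|\theta'|\le\|\mathbf v'\|/\|\mathbf v\|\le1$ almost everywhere. For $s\le\pi/2$ this gives $v_1(s)\ge\cos s$ and $|v_2(s)|/\|\mathbf v(s)\|\le\sin s$. Therefore

$$J\ge(1-\tau)\sin r\quad(r\le\pi/2),\qquad J\ge1-\tau+\int_{\pi/2}^r v_1\,ds\quad(r\ge\pi/2).\tag{4}$$

Since $v_1(\pi/2)\ge0$, we have $v_1(s)\ge\pi/2-s$ for $s\ge\pi/2$. So $J\ge1-\tau-(r-\pi/2)^2/2$ for $r\ge\pi/2$, which proves the lower bound on $R$.

For $\tau=0$, follow the unit circle until $s=\pi/2$ and then take $\mathbf v(s)=(\pi/2-s,1)$. This path has $J=0$ at $r=\pi/2+\sqrt2$.

For the upper bound, let $y=\sqrt{(1-\tau)/3}$. Follow the unit circle at unit speed to the angle $\pi/2+2y$, and then return to the angle $\pi/2+y$. The duration is $\pi/2+3y$, and

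$$J=2\cos2y-(2-3y^2)\cos y\le2\big(1-2y^2+\tfrac23y^4\big)-(2-3y^2)\big(1-\tfrac12y^2\big)=-\tfrac16y^4 .\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

We first show that every path of duration $r<R$ satisfies

$$J\ge\tfrac15(1-\tau)(R-r)\,r.\tag{5}$$

For $r\le\pi/2$ this follows from (4), because $\sin r\ge2r/\pi$ and $2/\pi>3/5>R/5$.

For $r>\pi/2$, let $\nu=\max\{0,-\min v_1\}$. By (4),

$$J\ge1-\tau-\nu(r-\pi/2).$$

We also have $J\ge\nu(R-r)$. This is clear if $\nu=0$, since $J>0$. Otherwise, let the path pause for a time $d<R-r$ at a minimizer of $v_1$. The new path has duration below $R$, so its value $J-\nu d$ is positive. Letting $d\uparrow R-r$ gives the claim.

Multiply the two bounds by $R-r$ and $r-\pi/2$ respectively, and add them. This gives $(R-\pi/2)J\ge(1-\tau)(R-r)$. Since $(R-\pi/2)\,r\le3\sqrt2<5$, (5) follows.

Now let $\mathbf x\ne\mathbf x^\star$, and put

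$$\mathbf e=(\mathbf x-\mathbf x^\star)/r,\qquad \mathbf V(s)=\mathbf G(\mathbf x-s\mathbf e)\,\mathbf e,\qquad \mathbf w=\mathbf V(0)/\|\mathbf V(0)\| .$$

By Assumption 1, $\mathbf V$ is 1-Lipschitz and $\|\mathbf V\|\ge1$ on $[0,r]$. The map

$$\mathbf V\mapsto\mathbf v=\big(\langle\mathbf V,\mathbf w\rangle,\ \|\mathbf V-\langle\mathbf V,\mathbf w\rangle\mathbf w\|\big)$$

preserves norms and is 1-Lipschitz, so $\mathbf v$ is a path.

Stationarity gives $\mathbf g(\mathbf x^\star)\perp\mathbf V(r)$. The sine of the angle between $\mathbf w$ and $\mathbf V(r)$ is $v_2(r)/\|\mathbf v(r)\|$. Hence $\langle\mathbf g(\mathbf x^\star),\mathbf w\rangle\ge-\tau v_2(r)/\|\mathbf v(r)\|$. Since $\mathbf g(\mathbf x)=\mathbf g(\mathbf x^\star)+\int_0^r\mathbf V\,ds$, we obtain $\langle\mathbf g(\mathbf x),\mathbf w\rangle\ge J(\mathbf v)>0$. Therefore

$$\langle\mathbf G^T(\mathbf x)\mathbf g(\mathbf x),\mathbf x-\mathbf x^\star\rangle=r\|\mathbf V(0)\|\,\langle\mathbf g(\mathbf x),\mathbf w\rangle\ge rJ(\mathbf v),$$

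and (5) gives the first claim. The second follows from

$$\mathbf G^T(\mathbf x)\mathbf g(\mathbf x)=\mathbf G^T(\mathbf x)[\mathbf g(\mathbf x)-\mathbf g(\mathbf x^\star)]+[\mathbf G(\mathbf x)-\mathbf G(\mathbf x^\star)]^T\mathbf g(\mathbf x^\star).\qquad\blacksquare$$

## Appendix C: Proof of Theorem 1

Let $\bar{\mathbf y}^k$ be the average of the vectors $\mathbf y_i^k(0)$. Put $\mathbf z^0=\mathbf x^0$ and $\mathbf z^{k+1}=P_{\mathbb X}[\bar{\mathbf y}^k]$. We prove by induction that

$$\|\mathbf z^k-\mathbf x^\star\|\le r_0q^k,\qquad\|\mathbf x_i^k-\mathbf z^k\|\le\kappa_k .\tag{6}$$

These bounds imply the error estimate, and they hold for $k=0$.

Assume (6) for some $k$. All the points in it lie in $\mathbb X$ within distance 4 of $\mathbf x^\star$. On that set $\|\mathbf g\|\le1+4\chi\le5\chi$, so $\mathbf G_i^T\mathbf g_i$ is bounded by $5\chi^2$ and is $6\chi^2$-Lipschitz. Since $\alpha\chi^2\le\mu/4\le3/20$, the map $\alpha\mathbf G_i^T\mathbf g_i$ is bounded by 1 and is 1-Lipschitz there.

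Let $\tilde{\mathbf z}=\mathbf z^k-\alpha\mathbf G^T(\mathbf z^k)\mathbf g(\mathbf z^k)$. Lemma 2 gives

$$\|\tilde{\mathbf z}-\mathbf x^\star\|^2\le\big(1-2\alpha\mu+\alpha^2(\chi^2+1)^2\big)\|\mathbf z^k-\mathbf x^\star\|^2=(1-\alpha\mu)\|\mathbf z^k-\mathbf x^\star\|^2 .$$

Also $\|\bar{\mathbf y}^k-\tilde{\mathbf z}\|\le(I+1)\kappa_k$. The projection is non-expansive, so

$$\|\mathbf z^{k+1}-\mathbf x^\star\|\le(1-\alpha\mu/2)\,r_0q^k+(I+1)\kappa_k=r_0q^{k+1}.$$

Next, $\|\mathbf y_j^k(0)-\mathbf x^\star\|\le I+4$. Without rounding, Assumption 2 therefore gives

$$\|\mathbf y_i^k(\ell_k)-\bar{\mathbf y}^k\|\le I(I+4)C\lambda^{\ell_k}\le\kappa_{k+1}/2.$$

Stochastic matrices do not increase the largest error among the agents, so rounding adds at most $\kappa_{k+1}/2$. Projecting completes the induction.

Finally, $\ell_k=O(k+1)$, and every transmitted vector lies within $I+8$ of $\mathbf x^0$. Thus $O(k+\log 2N)$ bits per coordinate suffice. Summing over $k=O(\log(1/\varepsilon))$ updates gives the cost. $\blacksquare$

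## Appendix D: Proof of Lemma 3

### 1) A curve that overshoots a stationary point

We construct $\mathbf c:[0,r]\to\mathbb R^2$ with $r<R+\delta$ that satisfies property 1, has $\|\mathbf c(0)\|=\tau$, and has $\mathbf c(0)\perp\mathbf c'(0)$. We also require that $\phi=\langle\mathbf c,\mathbf c'\rangle$ be positive for small $s>0$ and negative at $s=r$.

*Case $\tau<1$.* Take a path of duration below $R+\delta$ with $J\le0$, and modify it three times.

- By (4), $v_1$ is negative somewhere. A short pause there makes $J<0$.
- Divide the path by $\min\|\mathbf v\|$. This keeps $J<0$, because a negative integral stays negative and a non-negative one does not grow. Now $\min\|\mathbf v\|=1$, so $\|\mathbf v\|\le1+R+\delta<4.5$.
- Replace $\mathbf v(s)$ by $(1+\xi)\,\mathbf v\big(\tfrac{1-\xi}{1+\xi}s\big)$.

For small $\xi$, the result has duration $r<R+\delta$ and $J<0$. It is $(1-\xi)$-Lipschitz, with norm in $[1+\xi,5]$.

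Set $\mathbf c'(s)=\mathbf v(r-s)$. Let $\mathbf c(0)$ have norm $\tau$, be orthogonal to $\mathbf v(r)$, and have first coordinate $-\tau|v_2(r)|/\|\mathbf v(r)\|$. Then $c_1(r)=J$, so $\phi(r)=\|\mathbf v(0)\|J<0$. For small $s>0$,

$$\phi(s)=\langle\mathbf c(0),\mathbf c'(s)-\mathbf c'(0)\rangle+\langle\mathbf c(s)-\mathbf c(0),\mathbf c'(s)\rangle\ge(1-\tau)s+o(s)>0 .$$

*Case $\tau>1$.* Fix $\varrho\in(1,\tau)$, and choose a small $\xi$ with $(1+\xi)^2/\varrho\le1-\xi$. Move at speed $1+\xi$ from $(0,\tau)$ straight to $(d,\tau)$, and then clockwise along the circle of radius $\varrho$ about $(d,\tau-\varrho)$. On the segment, $\phi>0$ after the start. After the curve has turned by an angle $\theta$, the sign of $\phi$ is that of $d\cos\theta-(\tau-\varrho)\sin\theta$. Stop when $\tan\theta=2d/(\tau-\varrho)$. For small $d>0$, the duration is below $\delta$.

### 2) Straightening the ends

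Let $s_0=\inf\{s:\phi(s)<0\}$. Then $0<s_0<r$, $\phi(s_0)=0$, and $\|\mathbf c\|>\tau$ on $(0,s_0]$. Choose $s_1>s_0$ with $\phi(s_1)<0$, and put

$$a=-\phi(s_1)/\|\mathbf c'(s_1)\|^2,\qquad t^\star=s_1+a .$$

Such $s_1$ exist arbitrarily close to $s_0$, and $t^\star\to s_0$ as $s_1\to s_0$. We may therefore assume that $t^\star<r$ and $5(t^\star-s_0)<\|\mathbf c(s_0)\|-\tau$.

Keep $\mathbf c$ on $[0,s_1]$ and extend it to $\mathbb R$ with constant velocity on each side. Property 1 persists, and now $\mathbf c(t^\star)\perp\mathbf c'(s_1)$. The norm $\|\mathbf c(s)\|$ exceeds $\tau$ for $s<0$, by orthogonality at $0$. It exceeds $\tau$ on $[s_0,t^\star]$, by the speed bound, and it increases for $s\ge t^\star$. So $s=0$ is its unique minimizer.

Put $\boldsymbol\gamma(t)=\mathbf c(t^\star-t)$. For $t\le a$ this equals $\mathbf c(t^\star)-t\,\mathbf c'(s_1)$, and a rotation of the plane gives property 2. Finally, $t=0$ is a stationary point of $\|\boldsymbol\gamma\|^2$. For $\tau<1$, Lemma 2 applied to $\boldsymbol\gamma$ then forces $t^\star\ge R$. For $\tau>1$ this holds because $R=0$. $\blacksquare$

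## Appendix E: Proof of Lemma 4

### 1) Few directions are active at any point

For $\mathbf x\in\mathbb X$, let $\mathcal A=\{\mathbf u\in\mathcal U:\mathbf u^T\mathbf x>a/2\}$ and $K=|\mathcal A|$. Then

$$Ka/2\le\mathbf x^T\sum_{\mathbf u\in\mathcal A}\mathbf u\le4\sqrt{K+K^2\zeta}.$$

Since $\zeta\le a^2/128$, this gives $K\le128/a^2$. The Gram matrix of $\mathcal A$ thus has norm at most $1+K\zeta\le1+\xi$, so

$$\sum_{\mathbf u\in\mathcal A}(\mathbf u^T\mathbf h)^2\le(1+\xi)\|\mathbf h\|^2\qquad\text{for all }\mathbf h.\tag{7}$$

Let $\|\mathbf x'-\mathbf x\|\le a/2$. Only members of $\mathcal A$ contribute to the Jacobian $\mathbf F_{\mathbf s}'$ at $\mathbf x$ or at $\mathbf x'$. By property 1 of Lemma 3, Cauchy–Schwarz and (7),

$$\|[\mathbf F'_{\mathbf s}(\mathbf x)-\mathbf F'_{\mathbf s}(\mathbf x')]\mathbf h\|\le(1-\xi)\sum_{\mathbf u\in\mathcal A}|\mathbf u^T(\mathbf x-\mathbf x')|\,|\mathbf u^T\mathbf h|\le\|\mathbf x-\mathbf x'\|\,\|\mathbf h\| .$$

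By convexity of $\mathbb X$, the map $\mathbf F_{\mathbf s}'$ is 1-Lipschitz on $\mathbb X$. Both $\mathbf F_{\mathbf s}$ and $\mathbf F'_{\mathbf s}$ vanish at the origin. Hence, for every $\mathbf s\in[-1,1]^{\mathcal U}$,

$$\|\mathbf F'_{\mathbf s}\|\le4,\qquad\|\mathbf F_{\mathbf s}\|\le8\qquad\text{on }\mathbb X.\tag{8}$$

By (3), $\mathbf G_1$ and $\mathbf G_2$ are $2^{-1/2}$-Lipschitz. Their stack is therefore 1-Lipschitz.

### 2) Singular values

The change of output coordinates $\mathbf g_\pm=(\mathbf g_1\pm\mathbf g_2)/\sqrt2$ is orthogonal, so it preserves residual norms and singular values. By the hypothesis on the labels,

$$\mathbf g_+=\mathbf f_0+\mathbf d_{\mathbf u^\star}+\frac1m\mathbf F_{\mathbf s_+},\qquad\mathbf g_-=\mathbf F_{\mathbf s_-},$$

where $\mathbf s_\pm\in[-1,1]^{\mathcal U}$ both vanish at $\mathbf u^\star$.

By (2), the Jacobian of $\mathbf f_0+\mathbf d_{\mathbf u^\star}$ has singular values $\rho$ and $\|\boldsymbol\gamma'(t)\|$, which lie in $[1+\xi,5]$. Take $m\ge4/\xi$. By (8), the singular values of $\mathbf g_+'$ lie in $[1,5.5]$. Appending the block $\mathbf g_-'$ cannot decrease the smallest one. It raises the largest to at most $\sqrt{5.5^2+4^2}<7$.

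### 3) The minimizer

By (2), the squared norm of $\mathbf f_0+\mathbf d_{\mathbf u^\star}$ is $\rho^2\|\mathbf x_\perp\|^2+\|\boldsymbol\gamma(t)\|^2$. It is uniquely minimized at $\mathbf x^\star=t^\star\mathbf u^\star$, with value $\tau^2$.

For $\mathbf u\ne\mathbf u^\star$ we have $\mathbf u^T\mathbf x^\star\le4\zeta\le a/2$. Thus $\mathbf F_{\mathbf s_\pm}$ vanish within distance $a/2$ of $\mathbf x^\star$, and there $\|\mathbf g\|=\|\mathbf f_0+\mathbf d_{\mathbf u^\star}\|$.

On the rest of $\mathbb X$ we have $\|\mathbf f_0+\mathbf d_{\mathbf u^\star}\|\ge\tau+\beta$ for some $\beta>0$. This follows from compactness in the two variables $(t,\|\mathbf x_\perp\|)$, so $\beta$ does not depend on $N$. Take also $m>8/\beta$. Then (8) gives $\|\mathbf g\|\ge\|\mathbf g_+\|>\tau$ on this part of $\mathbb X$.

Hence $\mathbf x^\star$ is the unique global minimizer. It is interior because $t^\star<4$, so it is stationary. $\blacksquare$

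## Appendix F: Proof of Lemma 5

The Hellinger metric is defined by $d_H^2(P,Q)=1-\sum_T\sqrt{P(T)Q(T)}$. We use two standard facts, both found in [11].

- Total variation distance satisfies $d_{TV}\le\sqrt2\,d_H$.
- If a uniform bit selects whether $T$ has law $P$ or $Q$, then the mutual information between the bit and $T$ is at least $d_H^2(P,Q)$.

Let the protocol cost $B$ bits, including the announced index. Extend it arbitrarily to inputs outside the promise, stopping after $B$ bits. Let $T$ be its transcript.

Consider the staircase $(0,0),(1,0),(1,1),(2,1),\dots,(m,m)$, which has $2m$ edges. Independently for each $j$, choose a uniform edge $Z_j$, and let $X_j=(p_j,p_j')$ be a uniform endpoint of that edge. Let $Z$ consist of all the $Z_j$ and the shared randomness. The $X_j$ are independent given $Z$, so

$$B\ge\mathsf H(T\mid Z)\ge\sum_{j=1}^n\mathsf I(T;X_j\mid Z).\tag{9}$$

Fix $j$ and a value $z$ of all the components of $Z$ except $Z_j$. Let $P_{p,p'}$ be the law of $T$ when $X_j$ is set to $(p,p')$ and the other coordinates are drawn given $z$. Along each edge only one agent's entry varies. Given $z$, the remaining inputs of the two agents are therefore independent, and the law of the transcript factors as

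$$P_{p,p'}(T)=A_p(T)A'_{p'}(T)$$

with non-negative factors. The inequality of arithmetic and geometric means gives

$$1-d_H^2(P_{0,0},P_{m,m})\le\tfrac12\sum_T\sqrt{A_0A_m}\,(A'_0+A'_m)\le1-\tfrac12d_H^2(P_{0,0},P_{m,0}).$$

Now apply the second fact, Cauchy–Schwarz with the triangle inequality along the staircase, the last display, and the first fact:

$$\mathsf I(T;X_j\mid Z_j,z)\ge\frac1{2m}\sum_{\text{edges }\{e,e'\}}d_H^2(P_e,P_{e'})\ge\frac{d_H^2(P_{0,0},P_{m,m})}{4m^2}\ge\frac{d_{TV}^2(P_{0,0},P_{m,0})}{16m^2}.\tag{10}$$

Under $P_{m,0}$ the promise holds, so $j$ is announced with probability at least $2/3$. Under the staircase distribution, $X_j=(0,0)$ has probability $1/(4m)$ and at most one index is announced. Hence

$$\sum_j\mathbb E_z\,P_{0,0}(j\text{ is announced})\le4m.$$

The average of $d_{TV}(P_{0,0},P_{m,0})$ over $j$ and $z$ is therefore at least $2/3-4m/n\ge1/2$. By Jensen's inequality, (9) and (10) give $B\ge n/(64m^2)$. $\blacksquare$

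## Appendix G: Proof of Theorem 2

Take $t^\star$ from Lemma 3 and $m$ from Lemma 4, and index the coordinates in Lemma 5 by $\mathcal U$. Given $\mathbf p$ and $\mathbf p'$, agents 1 and 2 form the functions (3) with

$$s_{1,\mathbf u}=2p_{\mathbf u}/m-1,\qquad s_{2,\mathbf u}=1-2p'_{\mathbf u}/m .$$

This needs no communication. The promise of Lemma 5 becomes the hypothesis of Lemma 4, so the resulting problem is in the class of the theorem.

Run a protocol of cost $B$ and accuracy $t^\star/2$, with agent 2 simulating any further agents. Distinct points of $t^\star\mathcal U$ are at least $t^\star\sqrt{2-2\zeta}>t^\star$ apart. With probability at least $2/3$, the one nearest to the output is therefore $t^\star\mathbf u^\star$. Agent 1 announces its index with $\lceil\log_2n\rceil$ more bits. For large $N$, Lemma 5 gives

$$B\ge\frac{n}{64m^2}-\lceil\log_2n\rceil,\qquad n=\lfloor e^{N\zeta^2/4}\rfloor .$$

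Since $m$ and $\zeta$ depend only on $\tau$ and $\delta$, the theorem follows. $\blacksquare$
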